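# BILEVEL PROGRAMMING: A CHARACTERIZATION OF STRONGLY STABLE SOLUTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Optimistic bilevel programs with smooth data are considered. The lower level is convex, has bounded feasible sets and satisfies Slater's condition. A local solution is strongly stable if every small perturbation of both levels, convex or not, has exactly one local solution nearby. Upper level perturbations are measured in $C^2$, lower level perturbations in $C^2$ or $C^3$. It is shown that strong stability forces the strong second order condition in the lower level. Under MPEC-LICQ at all lower level multipliers, which need not be unique, the strongly stable solutions are completely characterized for both norms. Three types occur. If MPEC-LICQ is weakened to MFCQ for the upper level constraints, strong stability in the $C^3$ norm is still a decidable, semialgebraic property of finitely many derivatives, but deciding it is coNP-hard.

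**Key words:** *bilevel programming, strong stability, nonunique Lagrange multipliers, S-stationarity, second order conditions*

**Mathematics Subject Classification:** *90C31, 90C33, 91A65*

## 1 Introduction

In a bilevel program, a leader fixes a decision $x\in\mathbb R^n$, and a follower reacts with an optimal solution $y\in\mathbb R^m$ of a problem depending on $x$. If ties are broken in favor of the leader, the program reads

$$
\min_{x,y}\ F(x,y)\quad\text{s.t.}\quad G(x)\le0,\quad y\in\Psi(x):=\operatorname*{Argmin}_{y'}\{f(x,y'):\ g(x,y')\le0\}. \tag{1.1}
$$

We write $z=(x,y)$ and $P=(F,f,G,g)$, denote the feasible set by $M(P)$, and fix $\bar z=(\bar x,\bar y)\in M(P)$.

The following assumptions are in force throughout. All data, including perturbed data, are of class $C^\infty$. There are closed balls $X_0$ around $\bar x$ and $Y_0\subset\mathbb R^m$ such that, for $x\in X_0$, the functions $f(x,\cdot)$ and $g_i(x,\cdot)$ are convex, and the follower's feasible set has a Slater point and lies in $\operatorname{int}Y_0$. Perturbed problems are considered on $X_0\times Y_0$. They need not be convex, and their followers still minimize globally.

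Replacing the lower level by its Karush-Kuhn-Tucker (KKT) conditions gives

$$
\min_{z,\lambda}\ F(z)\quad\text{s.t.}\quad
\begin{cases}G(x)\le0,\quad g(z)\le0,\quad\lambda\ge0,\quad\lambda^\top g(z)=0,\\ \mathcal L(z,\lambda):=\nabla_yf(z)^\top+\nabla_yg(z)^\top\lambda=0.\end{cases} \tag{1.2}
$$

This is a mathematical program with equilibrium constraints (MPEC). Let $\Lambda$ be the set of all $\lambda$ for which $(\bar z,\lambda)$ is feasible. Dempe and Dutta [4] showed that $\bar z$ solves (1.1) locally precisely if $(\bar z,\lambda)$ solves (1.2) locally for every $\lambda\in\Lambda$.

For nonlinear programs, Kojima [11] determined when a solution persists and stays locally unique under all small changes of the data. Dempe and Franke [5] raised this question for bilevel programs and stated sufficient conditions for M- and S-stationary points of (1.2) under MPEC-LICQ. Strong stability of stationary points of general MPECs is studied in [7, 8, 10, 17].

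These results do not answer the question for (1.1), for three reasons. Problem (1.2) has local solutions which do not solve (1.1). Its solutions are never isolated if $\bar z$ solves (1.1) and $\Lambda$ is not a singleton, see also [13]. Finally, a perturbation may destroy the convexity on which the reformulation rests. Other work treats generic bilevel programs [3, 9], calmness in the linear case [12] and the convergence of relaxed formulations [16]. We know of no necessary and sufficient condition for the strong stability of solutions of (1.1) itself.

Such conditions are proved here.

- Theorem 3.1 shows that the strong second order condition for the follower, which is usually imposed for convenience, is necessary. This requires no further constraint qualification.
- Theorem 4.2, the main result, lists all strongly stable solutions under MPEC-LICQ. There are three types, and only the first is familiar from MPEC theory. The answer depends on whether $f$ and $g$ are perturbed in $C^3$ or, as in [5], in $C^2$.
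- Section 5 assumes only the Mangasarian-Fromovitz constraint qualification (MFCQ) for $G\le0$. It gives an exact but less explicit criterion for the $C^3$ norm, and a hardness result.

For a feasible point $(\bar z,\lambda)$ of (1.2) we use the index sets

$$
\theta=\{i:G_i(\bar x)=0\},\quad I=\{i:g_i(\bar z)=0\},\quad\nu=\{i:\lambda_i>0\},\quad\mu=I\setminus\nu,
$$

and call $(\theta,I,\nu)$ its *pattern*. Further, $J$ is the set of indices $i$ with $\lambda_i>0$ for all $\lambda\in\Lambda$.

Gradients are row vectors, and $G$ is regarded as a function of $z$. We put $a_i=\nabla_yg_i^\top$ and $c=-\nabla_yf^\top$, evaluated at $\bar z$ unless an argument is shown. The convex cone generated by $a_i$, $i\in I'$, is $C(I')$. Thus $\Lambda$ is the polytope of representations of $c$ in $C(I)$, and $\lambda$ is a vertex if and only if the $a_i$, $i\in\nu$, are linearly independent. By $\chi$ we denote a smooth function with values in $[0,1]$ which equals $1$ on the unit ball and vanishes outside the ball of radius $2$.

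## 2 Foundations and Definitions

For $s\in\{2,3\}$, let $\|P\|_s=\|(F,G)\|_{C^2}+\|(f,g)\|_{C^s}$, with norms taken on $X_0\times Y_0$.

**Definition 2.1.** A local solution $\bar z$ of (1.1) is *strongly stable in $C^s$*, briefly *$C^s$-stable*, if there is $r>0$ with the following property. For each $\varepsilon\in(0,r]$ there is $\delta>0$ such that every $P'$ with $\|P'-P\|_s\le\delta$ has exactly one local solution in the open ball $U_r(\bar z)$, and this solution lies in $U_\varepsilon(\bar z)$.

Clearly, $C^2$-stability implies $C^3$-stability.

**Definition 2.2.** The lower level *strong second order condition* (SSOC) holds at $\bar z$ if, for every $\lambda\in\Lambda$, the matrix $\nabla_y\mathcal L(\bar z,\lambda)$ is positive definite on $\{d:\langle a_i,d\rangle=0,\ i\in\nu\}$.

Let $\mathbb L=F+\alpha^\top G+\beta^\top g+\gamma^\top\mathcal L$ and $\zeta_i=\langle a_i,\gamma\rangle$.

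**Definition 2.3.** A feasible point $(\bar z,\lambda)$ of (1.2) is *S-stationary* if there is an *S-multiplier* $(\alpha,\beta,\gamma)$ with

$$
\nabla_z\mathbb L=0,\qquad\alpha_i=0\ (i\notin\theta),\qquad\beta_i=0\ (i\notin I),\qquad\zeta_\nu=0, \tag{2.1}
$$

$$
\alpha\ge0,\qquad\beta_\mu\ge0,\qquad\zeta_\mu\ge0. \tag{2.2}
$$

*MPEC-LICQ* holds at $(\bar z,\lambda)$ if the Jacobian of $(G_\theta,g_I,\mathcal L)$ with respect to $(z,\lambda_\nu)$ has full row rank. Equivalently, (2.1) with $F=0$ has only the zero solution.

Under MPEC-LICQ, local solutions of (1.2) are S-stationary [17], and the S-multiplier is determined by (2.1) alone.

Let $H$ be the Hessian of $\mathbb L$ with respect to $(z,\lambda)$. For $\theta'\subseteq\theta$ and $\nu\subseteq\nu'\subseteq I'\subseteq I$ put

$$
\begin{aligned}
Z(\theta',I')&=\{z:\ G_{\theta'}(z)=0,\ g_{I'}(z)=0\},\\
T(\theta',I',\nu')&=\{d=(d_z,d_\lambda):\ \nabla G_{\theta'}d_z=0,\ \nabla g_{I'}d_z=0,\ \nabla\mathcal L\,d=0,\ \operatorname{supp}d_\lambda\subseteq\nu'\}.
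\end{aligned}
$$

Under MPEC-LICQ, $Z(\theta',I')$ is a manifold near $\bar z$, and

$$
\dim T(\theta',I',\nu')=\dim Z(\theta',I')-m+|\nu'|. \tag{2.3}
$$

**Definition 2.4.** A vector $e\ne0$ is *supporting* if $\langle a_i,e\rangle\ge0$ for $i\in I$ and $\langle c,e\rangle=0$.

A supporting vector exists if and only if $c\notin\operatorname{int}C(I)$. It is orthogonal to $a_i$ whenever $\lambda_i>0$ for some $\lambda\in\Lambda$. The component $\gamma$ of an S-multiplier is either zero or supporting.

We use the following part of Kojima's theorem.

**Theorem 2.5** ([11]). *Let MFCQ hold at a KKT point of a nonlinear program. Suppose that, for every Lagrange multiplier, the Hessian of the Lagrangian is positive definite on the common kernel of the gradients of the equations and of the inequalities with positive multiplier. Then there is a neighborhood of the point in which every sufficiently $C^2$-close program has exactly one KKT point. This point tends to the given one as the perturbation tends to zero.*

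## 3 Properties of the Lower Level Problem

An isolated feasible point is a local solution for every upper level objective. The next theorem produces such points from any violation of SSOC.

**Theorem 3.1.** *If SSOC fails at $\bar z$, then arbitrarily $C^3$-small perturbations of $(f,g)$ create any prescribed number of isolated feasible points arbitrarily close to $\bar z$. In particular, every $C^3$-stable local solution satisfies SSOC.*

*Proof.* By convexity, there are $\lambda\in\Lambda$ and a unit vector $d$, orthogonal to $a_i$ for $i\in\nu$, which lies in the kernels of $\nabla^2_{yy}f$ and $\nabla_{yy}^2g_i$, $i\in\nu$. Passing to a multiplier with smaller support, we may assume that $\lambda$ is a vertex. Choose coordinates with $\bar z=0$ and $y=(w,t)$, where $t$ is the coordinate along $d$.

For a small $\eta>0$, add $\eta\|w\|^2$ to $f$ and subtract $\eta$ from $g_i$, $i\notin\nu$. Let $V(x,t)\in\mathbb R\cup\{+\infty\}$ be the optimal value of the resulting lower level problem in $w$, for fixed $(x,t)$. The function $V$ is convex in $t$. For $(x,t)=0$, the unique solution is $w=0$. Its active gradients are independent, its multipliers are positive, and its Lagrangian has a positive definite Hessian. Hence $V$, the solution $w(x,t)$ and its multiplier are smooth near $0$.

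Differentiate the KKT system in $w$ with respect to $t$. Since $\nabla_y\mathcal L\,d=0$ and $\langle a_i,d\rangle=0$ for $i\in\nu$, the $t$-derivatives of the solution and of the multiplier vanish at $0$. Consequently $V_t(0)=V_{tt}(0)=0$. As $V_{tt}\ge0$ in a full neighborhood of $0$, its gradient vanishes there too. Therefore

$$
W(x,t):=V(x,t)-A(x,t),\qquad A(x,t):=V(x,0)+tV_t(x,0),
$$

is nonnegative and vanishes at $0$ with all derivatives up to order three. With $\chi_\rho(x,t)=\chi((x,t)/\rho)$, it follows that $\|\chi_\rho W\|_{C^3}\to0$ as $\rho\to0$.

Fix a small $\rho$, put $\tau=\rho/2$, and choose distinct $t_1,\dots,t_N\in(-\tau,\tau)$. Add $-\chi_\rho W+\varepsilon\omega$ to the follower's objective, where $\varepsilon>0$ is small and

$$
\omega(x,t)=(t^2-\tau^2)^2\Big(\|x\|^2+\prod_{j=1}^N(t-t_j)^2\Big).
$$

The added term does not depend on $w$, so $V$ becomes $\widetilde V=A+(1-\chi_\rho)W+\varepsilon\omega$. Since $A(0,\cdot)$ is constant, each $t_j$ minimizes $\widetilde V(0,\cdot)$ globally. If $(x,t)\neq(0,t_j)$ is close to $(0,t_j)$, then

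$$
\widetilde V(x,t)>A(x,t)\ge\min_\pm A(x,\pm\tau)=\min_\pm\widetilde V(x,\pm\tau),
$$

so $t$ is not optimal for $x$. Thus the points $(0,w(0,t_j),t_j)$ are feasible and isolated. $\square$

Under SSOC, the KKT reformulation remains valid for nonconvex perturbations. By a *$C^s$-collision* we mean a sequence $P_j$ with $\|P_j-P\|_s\to0$ such that $P_j$ has two distinct local solutions, both tending to $\bar z$.

**Lemma 3.2.** *Let SSOC hold at $\bar z$, and let $G\le0$ satisfy MFCQ at $\bar x$. The following assertions hold in a fixed neighborhood of $\bar z$, for all $P'$ sufficiently close to $P$ in $\|\cdot\|_2$.*

*(a) $M(P')$ is the projection of the feasible set of the perturbed problem (1.2). A point $z\in M(P')$ is a local solution if and only if $(z,\lambda)$ is a local solution of that problem for each lower level multiplier $\lambda$.*

*(b) If $z$ is a strict local solution of $P'$ and $\|P_j-P'\|_2\to0$, then $P_j$ has local solutions tending to $z$.*

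*Moreover, a local solution $\bar z$ is $C^s$-stable if and only if there is no $C^s$-collision.*

*Proof.* Convexity and SSOC give $\Psi(\bar x)=\{\bar y\}$. By compactness and Slater's condition, the perturbed follower has global solutions for $x$ near $\bar x$, and all of them are near $\bar y$. They are KKT points with uniformly bounded multipliers. By Theorem 2.5 there is only one KKT point $y(x;P')$ near $\bar y$. This proves the first part of (a). The second follows, as in [4], by passing to convergent subsequences of multipliers.

The unique global solution $y(x;P')$ is continuous in $(x,P')$. By MFCQ, the set $\{G'\le0\}$ depends lower semicontinuously on $G'$, and it does so with closed graph. Hence the same is true of $M(P')$. Minimizing over a small closed ball around $z$ gives (b), compare [15].

Stability excludes collisions. Conversely, if there is no collision, all nearby problems have at most one local solution in a fixed ball. Then $\bar z$ is an isolated, hence strict, local solution of $P$, and (b) gives stability. $\square$

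## 4 Strongly Stable Solutions under MPEC-LICQ

In this section, $\bar z$ is a local solution of (1.1), and MPEC-LICQ holds at $(\bar z,\lambda)$ for every $\lambda\in\Lambda$. This implies MFCQ for $G\le0$. The assumption is generic, see Lemma 5.1.

Each $\lambda\in\Lambda$ has a unique S-multiplier. If $\gamma=0$ for one $\lambda$, then the same triple $(\alpha,\beta,0)$ is the S-multiplier for all $\lambda$. We put $\theta^+=\{i:\alpha_i>0\}$.

**Definition 4.1.** We distinguish three types of points, which may overlap.

**(A)** $\Lambda$ is a singleton, $\beta_i+\zeta_i>0$ for all $i\in\mu$, and $H$ is positive definite on $T^+:=T(\theta^+,I^+,Q)$, where

$$
I^+=\nu\cup\{i\in\mu:\beta_i>0\},\qquad Q=\{i\in I:\zeta_i=0\}.
$$

**(B)** $\gamma=0$, and the set $E=J\cup\{i:\beta_i\ne0\}$ has the following properties.

1. The cone $C(E)$ has dimension $m$ and contains $c$.
2. If $e$ is the inner normal of a facet of $C(E)$ containing $c$, then exactly $m-1$ indices $i\in I$ satisfy $\langle a_i,e\rangle\le0$.
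3. The matrix $\nabla^2(F+\alpha^\top G+\beta^\top g)$ is positive definite on the tangent space of $Z(\theta^+,E)$.

**(C)** $Z(\theta,I)$ is a curve, that is, $|\theta|+|I|=n+m-1$. For every $\lambda\in\Lambda$, the S-multiplier satisfies $\alpha_\theta>0$ and $\beta_\mu>0$. At $\bar z$, the restriction of $F$ to the curve has a nonzero first derivative or a positive second derivative.

**Theorem 4.2.** *Let $\bar z$ be a local solution of (1.1), and let MPEC-LICQ hold at $(\bar z,\lambda)$ for every $\lambda\in\Lambda$.*

*(i) $\bar z$ is $C^3$-stable if and only if SSOC holds and $\bar z$ is of type (A), (B) or (C).*

*(ii) $\bar z$ is $C^2$-stable if and only if SSOC holds and $\bar z$ is of type (A) with $T^+=\{0\}$, of type (B) with $c\in\operatorname{int}C(E)$, or of type (C).*

Before the proof, we compare these conditions with the stability of the reformulation.

**Example 4.3.** In each case $\bar z=0$, and MPEC-LICQ holds.

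(a) Let $F=x^2+y^2$, and let the follower minimize $xy$ on $[-1,1]$. The origin is of type (A) and is a nondegenerate minimizer of (1.2). Since SSOC fails, it is not a stable solution of (1.1).

(b) Let $F=y+x^2$, and let the follower minimize $y$ subject to $y\ge0$, $y\ge x$, $y\le1$. Here $\Lambda$ is a segment and $E=\{1\}$. The origin is of type (B) and $C^2$-stable. If $x^2$ is replaced by $(x+\varepsilon)^2$, both $(0,0)$ and $(-\varepsilon,0)$ are S-stationary for suitable $\lambda$. Thus the origin is not strongly stable as an M- or S-stationary point.

(c) Let $F=y_1+y_2$, and let the follower minimize $y_2+y_1^2/2$ subject to $y_2\ge x$, $y_2\ge-x$, $\|y\|^2\le1$. Again $\Lambda$ is a segment, now with $\beta_1=\beta_2=1/2$ and $\gamma=(-1,0)$. The origin is of type (C) and $C^2$-stable. Give the leader one more variable $x'$, which occurs only in an additional cost term $x'^2$. Then none of the types applies, and stability is lost.

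(d) Let $F=x^2+y^2$, and let the follower minimize $(y-x)^2$ on $[-1,1]$. The origin is $C^3$-stable but not $C^2$-stable, and the colliding solutions are S-stationary. With the inactive bounds omitted, the example meets the assumptions of [5, Theorem 4.5]. That theorem therefore requires a stronger norm than $C^2$ for the lower level data.

By Theorem 3.1 we may assume SSOC from now on, so Lemma 3.2 applies. Since $\Lambda$ is compact, MPEC-LICQ holds at all points near $\bar z$ of all $\|\cdot\|_2$-close problems. It also gives the following continuity property.

**(*)** Let $\|P_j-P\|_2\to0$, and let $z_j\to\bar z$ be local solutions of $P_j$ with lower level multipliers $\lambda^j\to\lambda$. Then their S-multipliers converge to that of $(\bar z,\lambda)$.

Indeed, they are bounded by MPEC-LICQ, and every cluster point solves (2.1).

**Lemma 4.4.** *The conditions in Theorem 4.2 are sufficient.*

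*Proof.* We have to exclude collisions.

*Type (A).* In (1.2), replace the complementarity condition by $g_i=0$ for $i\in I^+$ and $\lambda_i=0$ for $i\notin Q$. Since $Q\subseteq I^+$, this restricts the feasible set. The resulting nonlinear program satisfies the assumptions of Theorem 2.5, and its data change little in $C^2$ if $P$ changes little in $\|\cdot\|_3$. By (*), colliding solutions with their multipliers are eventually feasible for the perturbed program, hence local minimizers of it. This contradicts Theorem 2.5.

By (*), these points also satisfy the perturbed equations $G_{\theta^+}=0$. If $T^+=\{0\}$, the system of all these equations has an injective Jacobian. Its solutions are locally unique under $C^1$-small changes, which excludes $C^2$-collisions.

*Type (B).* Let $e^1,\dots,e^L$, $L\ge0$, be the unit inner normals of the facets of $C(E)$ containing $c$. Let $S_l\subseteq E$ be the corresponding sets of $m-1$ indices. The vectors $a_i$, $i\in S_l$, form a basis of $(e^l)^\perp$. Define

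$$
\Delta_l(z)=\sigma_l\det\big(c(z),(a_i(z))_{i\in S_l}\big),
$$

with the constant $\sigma_l$ chosen so that $\sigma_l\det(\,\cdot\,,(a_i)_{i\in S_l})=\langle\,\cdot\,,e^l\rangle$ at $\bar z$.

We claim that, for nearby data and points and for $E\subseteq I'\subseteq I$, the perturbed vector $c$ lies in the perturbed cone $C(I')$ if and only if all perturbed $\Delta_l$ are nonnegative. Necessity follows from property 2. Suppose that sufficiency fails along a sequence. Then $c$ violates a facet inequality of the perturbed cone $C(E)$. Along a subsequence, the unit normals of these facets are orthogonal to $m-1$ independent generators with a fixed index set $S$, and they converge to some $e$. The proper face $C(E)\cap e^\perp$ of the unperturbed cone contains $c$ and $a_i$, $i\in S$. It lies in one of the $L$ facets, so $S=S_l$ and $e=e^l$. The violated inequality is therefore $\Delta_l\ge0$, a contradiction.

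Thus, near $\bar z$ and also after perturbation, the part of the bilevel feasible set on which $g_E=0$ is described by

$$
G\le0,\qquad g_E=0,\qquad g_{I\setminus E}\le0,\qquad\Delta_l\ge0\quad(l=1,\dots,L). \tag{4.1}
$$

By (*) and the definition of $E$, colliding solutions eventually lie in this part.

Each $\lambda\in\Lambda$ is supported in every $S_l$. Hence $c(z)$ can be replaced by $-\mathcal L(z,\lambda)$ in the determinant, and $\nabla\Delta_l(\bar z)=-(e^l)^\top\nabla_z\mathcal L(\bar z,\lambda)$. Multipliers $\tau_l\ge0$ of the last constraints in (4.1) therefore act as the vector $\gamma=\sum_l\tau_le^l$ in (2.1). This vector vanishes only for $\tau=0$, because $C(E)$ has interior points. So MPEC-LICQ implies MFCQ for (4.1), and the only multiplier for the minimization of $F$ over (4.1) is $(\alpha,\beta)$ with $\tau=0$.

Property 3 and Theorem 2.5 now exclude $C^3$-collisions. If $c\in\operatorname{int}C(E)$, then $L=0$. No derivatives of $f$ or $g$ occur in (4.1), and $C^2$-collisions are excluded too.

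*Type (C).* By (*), the solutions in a $C^2$-collision eventually lie on the perturbed curve $Z(\theta,I)$. Parametrize these curves by a common coordinate $t$. The objective is strictly monotone or strictly convex in $t$ near $\bar z$. Hence two local solutions $t_1<t_2$ must be separated by an infeasible point $t_0$ of the curve.

Separation yields a unit vector $e$ with $\langle a_i,e\rangle\ge0$ for $i\in I$ and $\langle c,e\rangle<0$ at $t_0$. If $\lambda^1,\lambda^2$ are multipliers at $t_1,t_2$, then $\langle e,\mathcal L(\cdot,\lambda^k)\rangle$ vanishes at $t_k$ and is positive at $t_0$. Apply the mean value theorem and pass to the limit along the collision. We obtain a supporting vector $e$ and $\lambda^1,\lambda^2\in\Lambda$ with

$$
e^\top\nabla_z\mathcal L(\bar z,\lambda^1)h\ \ge\ 0\ \ge\ e^\top\nabla_z\mathcal L(\bar z,\lambda^2)h,
$$

where $h$ is the tangent of the curve. For some $\lambda$ between $\lambda^1$ and $\lambda^2$ the expression vanishes. Then $e^\top\nabla_z\mathcal L(\bar z,\lambda)$ is a combination of the rows of $\nabla G_\theta$ and $\nabla g_I$, contrary to MPEC-LICQ. $\square$

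For necessity we need a supply of local solutions. Call a point *nondegenerate* if MPEC-LICQ and S-stationarity hold for all its lower level multipliers, $\alpha_\theta>0$, and one of the following holds:

- it is of type (A) with $\beta_\mu>0$ and $\zeta_\mu>0$;
- it is of type (B) with $E=I$ and $c\in\operatorname{int}C(I)$.

**Lemma 4.5.** *A nondegenerate point near $\bar z$ of a problem $\|\cdot\|_2$-close to $P$ is a strict local solution.*

*Proof.* In the first case, the second order sufficient condition holds for (1.2) with complementarity replaced by $g_\nu=0$ and $\lambda_i=0$, $i\notin I$. Locally this is a relaxation of (1.2), and Lemma 3.2(a) applies. In the second case, it holds for the minimization of $F$ subject to $G\le0$, $g\le0$, $g_J=0$. Locally this is a relaxation of (1.1). $\square$

Uniform quadratic growth is closely tied to stability in nonlinear programming [2, 14]. In the present setting it follows from a fixed point argument.

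**Lemma 4.6.** *Let $\bar z$ be $C^s$-stable. There are an open $\|\cdot\|_s$-neighborhood $\mathcal U$ of $P$, a closed ball $U$ around $\bar z$ and $\kappa>0$ such that each $P'\in\mathcal U$ has exactly one local solution $z(P')$ in $U$. This solution is continuous in $P'$, and*

$$
F'(z)\ge F'(z(P'))+\kappa\|z-z(P')\|^2\qquad\text{for all }z\in M(P')\cap U. \tag{4.2}
$$

*Proof.* Choose a small $U$ such that $\bar z$ is the only minimizer of $F$ on $M(P)\cap U$. For $P'$ in a small $\delta$-ball around $P$, the minimizers on $M(P')\cap U$ exist and lie in $\operatorname{int}U$. They therefore coincide with the unique local solution $z(P')$, which is continuous by Lemma 3.2(b).

Let $\mathcal U$ be the open $\delta/2$-ball. Choose $\kappa$ so small that subtracting $\kappa\|z-w\|^2$ from $F'$ leads from $\mathcal U$ into the $\delta$-ball for all $w\in U$. The solution of the modified problem is a continuous function of $w$ with values in $U$. By Brouwer's theorem it has a fixed point $w$. Then $F'(z)\ge F'(w)+\kappa\|z-w\|^2$ on $M(P')\cap U$, and so $w=z(P')$. $\square$

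We take $\mathcal U$ and $U$ so small that Lemmas 3.2 and 4.5 and MPEC-LICQ apply in them. Call $P'\in\mathcal U$ *centered* if $z(P')=\bar z$. By continuity, a limit in $\mathcal U$ of centered problems is centered.

It follows that constraints which are inactive at $\bar z$ in a centered problem can be replaced by any constraints satisfied at $\bar z$, provided the result lies in $\mathcal U$. This is obvious if the new constraints are inactive, and the active case is a limit of that one. We call this operation *reinsertion*.

A *tilt* is the addition of a linear function to $F$. By a tilt, the equation $\nabla_z\mathbb L=0$ can be enforced for any prescribed $(\alpha,\beta,\gamma)$.

Consider a centered problem and a vertex $\lambda$ of its multiplier set. A triple $(\theta',I',\nu')$ is *adjacent* if it is the pattern of $(\bar z,\lambda)$ or arises from it by one of the following changes:

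- a *release* deletes from $\theta$ an index with $\alpha_i=0$, or from $I$ an index $i\in\mu$ with $\beta_i=0$;
- a *raise* adds to $\nu$ an index $i\in\mu$ with $\zeta_i=0$ and $a_i\notin\operatorname{span}\{a_j:j\in\nu\}$.

The next lemma is the main tool. Its second part deduces local optimality, which concerns all lower level multipliers, from stationarity at a single one.

**Lemma 4.7.** *Let $P_0$ be centered, and let $\lambda$ be a vertex of its multiplier set.*

*(a) For every adjacent triple,*

$$
d^\top Hd\ge2\kappa\|d_z\|^2\qquad\text{for all }d\in T(\theta',I',\nu'). \tag{4.3}
$$

*In particular, $H$ is positive definite on this space.*

*(b) Let $(P',\lambda')$ be sufficiently close to $(P_0,\lambda)$, the data being compared in $\|\cdot\|_3$. Suppose that $(\bar z,\lambda')$ is S-stationary for $P'$, has an adjacent pattern and admits a supporting vector. Then $P'$ is centered.*

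*(c) If an index can be released, then subtracting a small positive constant from its constraint gives a centered problem.*

*Proof.* (a) The equations $G_{\theta'}=0$, $g_{I'}=0$, $\mathcal L=0$ and $\lambda_i=0$ for $i\notin\nu'$ define a manifold with tangent space $T(\theta',I',\nu')$. On it $F=\mathbb L$, and the gradient of $\mathbb L$ with respect to $(z,\lambda_{\nu'})$ vanishes at $(\bar z,\lambda)$. By MPEC-LICQ, the manifold or one half of it is feasible for (1.2) near this point. Thus (4.2) gives (4.3) on a half-space, and by symmetry on the whole space. Finally, $d_z=0$ implies $d=0$, since the $a_i$, $i\in\nu'$, are independent.

(b) Let $e$ be supporting. The S-multiplier $(\alpha',\beta',\gamma')$ is close to that of $P_0$ by MPEC-LICQ. For small $\varepsilon>0$, put $\gamma''=\gamma'+\varepsilon e\neq0$. For $i\in I'\setminus\nu'$, add $\varepsilon\langle\gamma'',y-\bar y\rangle$ to $g_i$ and $\varepsilon$ to $\beta_i'$. Add $\varepsilon$ to $\alpha_i'$ for $i\in\theta'$. Tilt so that the new triple solves (2.1).

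Now $\zeta_i>0$ on $I'\setminus\nu'$. Every lower level multiplier $\tilde\lambda$ satisfies $\sum_i\tilde\lambda_i\zeta_i=\langle c,\gamma''\rangle=0$. It is therefore supported in $\nu'$ and equals $\lambda'$. By (a) and continuity, $\bar z$ is nondegenerate of type (A). The modified problem is centered by Lemma 4.5. Let $\varepsilon\to0$.

(c) If the new problem has a supporting vector, apply (b). Otherwise $c\in\operatorname{int}C(I')$, and hence $\gamma=0$. One half of $Z(\theta',I')$ lies in $M(P_0)$ near $\bar z$. As in (a), $\nabla^2(F+\alpha^\top G+\beta^\top g)$ is positive definite on its tangent space. In the new problem, increase $\alpha_{\theta'}$ and $\beta_{I'}$ by a small $\varepsilon$ by means of a tilt. Then $\bar z$ is nondegenerate of type (B). Apply Lemma 4.5 and let $\varepsilon\to0$. $\square$

Releases are carried out as in (c). A raise of $i$ is carried out by adding $-\varepsilon\langle a_i,y\rangle$ to $f$, setting $\lambda_i=\varepsilon$, and tilting so as to keep the S-multiplier. By (b), the result is centered if some supporting vector is orthogonal to $a_i$. We call releases and such raises *moves*.

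A move preserves the $a_i$ and the S-multiplier, keeps $\lambda$ a vertex, and increases the dimension (2.3) by one. Moves can be made arbitrarily small. Applying (a) after finitely many moves and passing to the limit, we obtain (4.3) for the original data on the final pattern and on every triple adjacent to it. The subspaces converge in this limit by MPEC-LICQ.

**Lemma 4.8.** *If a centered problem has a supporting vector and more than one lower level multiplier, then $\bar z$ is of type (C) for it.*

*Proof.* Let $e$ be supporting, and write $Z=Z(\theta,I)$. We use two observations. First, at any vertex a tilt replaces $\gamma$ by $\gamma+\varepsilon e\neq0$ without changing $\alpha$ and $\beta$, and the problem stays centered by Lemma 4.7(b). Second, for a vertex $\lambda$ and any other $\lambda'\in\Lambda$ there is an index $j$ with

$$
\lambda_j=0<\lambda_j'. \tag{4.4}
$$

Adding a small quadratic form $\frac12(z-\bar z)^\top B(z-\bar z)$ to $g_j$ does not affect S-stationarity at $\lambda$. The problem again stays centered.

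*Positivity of the multipliers.* Suppose that at some $\lambda'\in\Lambda$ we have $\alpha_i=0$ with $i\in\theta$, or $\beta_i=0$ with $i\in\mu$. We may assume that the corresponding $\gamma'$ is nonzero. Otherwise the S-multiplier is the same on all of $\Lambda$, and we pass to a vertex with smaller support and use the first observation.

Choose a vertex $\lambda\ne\lambda'$ and $j$ as in (4.4). Choose a small symmetric $B$ such that $\lambda'_jB\binom{0}{\gamma'}$ equals $\varepsilon\nabla G_i^\top$ or $\varepsilon\nabla g_i^\top$, respectively. The perturbed problem is centered, but the unique solution of (2.1) at $\lambda'$ now has $\alpha_i=-\varepsilon$ or $\beta_i=-\varepsilon$. This contradicts (2.2).

*Dimension of $Z$.* At a vertex $|\nu|\le m-1$, so (2.3) gives $\dim Z\ge1$. Suppose $\dim Z\ge2$. Take $\lambda,\lambda',j$ as in (4.4), and arrange that $\gamma\ne0$ at $\lambda$. By MPEC-LICQ, $\nabla F$ does not vanish on the tangent space of $Z$.

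There is a unit tangent vector $h_0$ with $\gamma^\top\nabla_z\mathcal L(\bar z,\lambda')h_0=0$ and $\nabla Fh_0\le0$. Choose a tangent vector $h$ close to $h_0$ with $\nabla Fh<0$. After adding a small quadratic form to $g_j$, we have $\gamma^\top\nabla_z\mathcal L(\bar z,\lambda')h=0$. Put

$$
w=-\nabla_z\mathcal L(\bar z,\lambda')h/\lambda'_j .
$$

Define $P_t$ by adding $t\langle w,y-\bar y\rangle$ to $g_j$ and $-t\beta_j\langle w,y-\bar y\rangle$ to $F$. Since $\langle w,\gamma\rangle=0$, the point $(\bar z,\lambda)$ keeps its S-multiplier, and $\gamma$ remains supporting. Thus $P_t$ is centered for small $t>0$.

On the other hand, $(\bar z+th,\lambda')$ solves the equations $G_\theta=0$, $g_I=0$, $\mathcal L=0$ of $P_t$ up to $O(t^2)$. By MPEC-LICQ and the implicit function theorem, there is an exact solution at distance $O(t^2)$ whose multiplier has the same support. It is feasible and has objective value $F(\bar z)+t\nabla Fh+O(t^2)<F(\bar z)$. This contradicts (4.2). Hence $\dim Z=1$, and $|\nu|=m-1$ at every vertex.

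*Second derivative.* Suppose that the first derivative of $F$ along $Z$ vanishes, so that $\gamma=0$. Take a vertex $\lambda$ and $j$ as in (4.4). Add $\varepsilon\langle e,y-\bar y\rangle$ to $g_j$, and tilt to keep the S-multiplier. The problem is centered, because $e$ remains supporting. The vectors $a_i$, $i\in\nu\cup\{j\}$, now form a basis. Hence $(\theta,I,\nu\cup\{j\})$ is adjacent, and its space $T$ projects onto the tangent line of the perturbed curve. Apply (4.3) and let $\varepsilon\to0$. This shows that the second derivative of $F$ along $Z$ is positive. $\square$

*Proof of Theorem 4.2.* It remains to prove necessity.

(i) By Lemma 4.8, we may assume that

$$
P\text{ has no supporting vector, or }\Lambda\text{ is a singleton.} \tag{4.5}
$$

*Step 1.* Start from a vertex of $\Lambda$ and perform any number of releases. Let $I'$ be the remaining active set, and let $e$ be supporting for the resulting problem. We claim that the vectors $a_i$ with

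$$
i\in R:=\{i\in I':\ \langle a_i,e\rangle=\zeta_i=0\}
$$

are independent, so that all indices in $R\setminus\nu$ can be raised.

Raise indices of $R$ until the support $\nu'$ indexes a basis of the span of these vectors. If $\nu'\ne R$, the final problem has several lower level multipliers, and $e$ is supporting for it. By Lemma 4.8 its manifold $Z$ is a curve. Since $|\nu'|\le m-1$, the dimension (2.3) is zero. So no move has been made, which contradicts (4.5).

*Step 2: $\gamma\neq0$ at some vertex.* Then $\gamma$ is supporting, and $\Lambda$ is a singleton. Suppose that $\beta_j=\zeta_j=0$ for some $j\in\mu$. Release $j$, and reinsert the constraint as $g_j-\varepsilon\langle\gamma,y-\bar y\rangle\le0$. The problem is centered and the solution of (2.1) is unchanged, but now $\zeta_j<0$. This is impossible, so $\beta_i+\zeta_i>0$ on $\mu$.

Release all indices in $\theta\setminus\theta^+$ and $I\setminus I^+$, and apply Step 1 with $e=\gamma$. The $a_i$, $i\in Q$, are independent, and the pattern $(\theta^+,I^+,Q)$ is reached by moves. By (4.3), $\bar z$ is of type (A).

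*Step 3: $\gamma=0$.* Let $E'\subseteq I$ be minimal with $\operatorname{supp}\beta\subseteq E'$ and $c\in C(E')$. Then $J\subseteq E'$. Choose a vertex supported in $E'$, and release $I\setminus E'$.

Let $i\in E'$ have $\beta_i=0$. By minimality, every lower level multiplier of the released problem has $\lambda_i>0$. Hence $g_i$ vanishes on its feasible set near $\bar z$, and the problem stays centered when $F$ is replaced by $F+\varepsilon g_i$. Reinsert the released constraints. We obtain a centered problem with multiplier set $\Lambda$ and $\beta_i=-\varepsilon$. By (2.2), $i\in J$. Therefore $E'=E$, and $c\in C(E)$.

Let $P'$ arise from $P$ by releasing $I\setminus E$ and $\theta\setminus\theta^+$. If $c\in\operatorname{int}C(E)$, then $Z(\theta^+,E)\subseteq M(P')$ near $\bar z$. In this case (4.2) shows that $\bar z$ is of type (B).

Otherwise, let $e$ be any supporting vector of $P'$. Then

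$$
\langle a_j,e\rangle>0\qquad\text{for all }j\in I\setminus E. \tag{4.6}
$$

To see this, tilt $P'$ so that $\gamma=\varepsilon e$, which is allowed by Lemma 4.7(b). Then reinsert $g_j-\varepsilon\langle e,y-\bar y\rangle\le0$. The inequality $\zeta_j\ge0$ gives (4.6).

If $\dim C(E)<m$, choose $e\perp C(E)$. Applying (4.6) to $e$ and $-e$ gives $E=I$. By Step 1, the $a_i$, $i\in I$, are independent. Thus $\Lambda$ is a singleton, $J=\nu$ and $\beta_\mu>0$. Raising all of $\mu$ and using (4.3), we find that $\bar z$ is of type (A).

If $\dim C(E)=m$, let $e$ be the inner normal of any facet containing $c$. Step 1 gives $|R|=m-1$. Together with (4.6), this is property 2 of type (B). Raise the indices in $R\setminus\nu$, and pick $j\in E\setminus R$. The triple $(\theta^+,E,R\cup\{j\})$ is adjacent to the final pattern, and its space $T$ projects onto the tangent space of $Z(\theta^+,E)$. So (4.3) gives property 3. This proves (i).

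(ii) Use Lemma 4.6 with $s=2$. We claim that, for a centered problem with a supporting vector, $T(\theta,I,\nu)=\{0\}$ at every vertex.

Suppose not. The construction in the proof of Lemma 4.7(b) gives a centered problem with the same pattern for which $\bar z$ is nondegenerate of type (A), with $\gamma\ne0$ and $T^+\neq\{0\}$. Choose a linear form $\ell$ with $\ell(0,\gamma)>0$ and $\ell(d_z)\neq0$ for some $d\in T^+$. Add

$$
-\sigma\,\chi\big((z-\bar z)/\rho\big)\,\ell(z-\bar z)^3
$$

to $f$. Derivatives of order at most two at $\bar z$ are unchanged, while $d^\top Hd$ decreases by $6\sigma\ell(0,\gamma)\ell(d_z)^2$. Choose $\sigma$ so that the minimum of the new form on $\{d\in T^+:\|d_z\|=1\}$ equals $\kappa$. For small $\rho$, the perturbation is $C^2$-small. The point $\bar z$ is still nondegenerate, so the problem is centered. This contradicts (4.3) and proves the claim.

By (i), only types (A) and (B) remain to be examined. In type (A), the $a_i$, $i\in Q$, are independent, because $d^\top Hd=0$ whenever $d_z=0$. If $|Q|<m$, some supporting vector is orthogonal to them. Indeed, we can take $\gamma$ if it is nonzero, and otherwise $Q=I$. The pattern $(\theta^+,I^+,Q)$ is then reached by moves, and the claim gives $T^+=\{0\}$. If $|Q|=m$, then $\gamma=0$ and $Q=I=E$, so $\bar z$ is also of type (B).

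Finally, let $\bar z$ be of type (B) with $c\notin\operatorname{int}C(E)$. Take a facet containing $c$. All lower level multipliers are supported in its $m-1$ indices, so $\Lambda$ is a singleton. Release $\theta\setminus\theta^+$ and $I\setminus E$, and raise those indices of the facet which are not in $\nu$. The final problem has a supporting vector. By the claim, its dimension (2.3) is zero, so no move has been made. Hence $\theta^+=\theta$, $E=I$, $|\nu|=m-1$ and $\dim Z(\theta,I)=1$. Thus $\bar z$ is of type (C). $\square$

## 5 Strongly Stable Solutions without MPEC-LICQ

We now assume only MFCQ for $G\le0$ at $\bar x$, in addition to the standing assumptions. The first lemma is a variant of the genericity results of Bouza Allende and Still [3]. We prove it in the form needed here.

**Lemma 5.1.** *For almost every perturbation of $F,f,G,g$ by affine functions, MPEC-LICQ holds at all feasible points of (1.2), and every local minimizer of $F$ on the projection of the feasible set of (1.2) is nondegenerate. This does not require convexity.*

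*Proof.* Fix one of the finitely many patterns. The derivative of $(G_\theta,g_I,\mathcal L)$ with respect to the constants in $G,g$ and the linear terms in $f$ is surjective. The parametric Sard theorem yields MPEC-LICQ.

On the set $\gamma\neq0$, consider the square system

$$
(G_\theta,\ g_I,\ \mathcal L,\ \nabla_z\mathbb L,\ \zeta_\nu)=0
$$

in the unknowns $(z,\lambda_\nu,\alpha_\theta,\beta_I,\gamma)$. The linear terms of the $g_i$ vary the $\zeta_i$ independently. Their effect on the other equations can be compensated by the constants in $g$ and the linear terms in $f$ and $F$. Thus the total derivative with respect to unknowns and parameters is surjective. It remains so if one equation $\alpha_i=0$ ($i\in\theta$), $\beta_i=0$ or $\zeta_i=0$ ($i\in\mu$) is added.

For almost every perturbation, all solutions are therefore regular, and none of these quantities vanishes. At a local minimizer, they are positive, and $H$ is positive semidefinite and nonsingular on $T(\theta,I,\nu)$. In particular, the $a_i$, $i\in\nu$, are independent. As in Lemma 4.7(b), $\Lambda$ is a singleton. So the point is nondegenerate of type (A).

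If $\gamma=0$, the point is critical for $F$ on $Z(\theta,I)$. For almost every perturbation of $F,G,g$, these critical points have nonsingular reduced Hessians and nonzero multipliers. There are countably many of them, and they do not depend on $f$. For almost every linear perturbation of $f$, the vector $c$ avoids the boundary of $C(I)$ at each of them. At a feasible one, $c\in\operatorname{int}C(I)$ and $E=I$, and $Z(\theta,I)$ is locally feasible. A local minimizer is thus nondegenerate of type (B). $\square$

Let $\bar P$ consist of the Taylor polynomials of $P$ at $\bar z$, of degree two for $F,G$ and of degree three for $f,g$.

**Definition 5.2.** An *$\varepsilon$-pair* consists of distinct points $z^1,z^2\in U_\varepsilon(\bar z)$ and polynomial data $P^1,P^2$ of at most these degrees, with the following properties.

1. The coefficients of $P^1$ and $P^2$ differ from those of $\bar P$ by at most $\varepsilon$.
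2. The point $z^k$ is nondegenerate for $P^k$, $k=1,2$.
3. Each component $\phi$ of $P^1-P^2$, with degree bound $q\in\{2,3\}$, satisfies $|\partial^\sigma\phi(z^2)|\le\varepsilon\|z^1-z^2\|^{q-|\sigma|}$ for all multi-indices with $|\sigma|\le q$. For the components belonging to $G$, which are functions of $x$ alone, $\|x^1-x^2\|$ replaces $\|z^1-z^2\|$, and $G^1=G^2$ if $x^1=x^2$.

**Theorem 5.3.** *Let $\bar z$ be a local solution of (1.1), and let $G\le0$ satisfy MFCQ at $\bar x$. Then $\bar z$ is $C^3$-stable if and only if SSOC holds and, for some $\varepsilon>0$, there is no $\varepsilon$-pair. This is a semialgebraic condition on the coefficients of $\bar P$, and it is decidable if they are rational.*

*Proof.* By Theorem 3.1 and Lemma 3.2, we may assume SSOC. We have to show that a $C^3$-collision exists if and only if $\varepsilon$-pairs exist for all $\varepsilon>0$.

Given a collision, make both solutions $z^1,z^2$ of each problem strict by adding a small multiple of $\|z-z^1\|^2\|z-z^2\|^2$ to its objective. By Lemmas 3.2(b) and 5.1, a further small perturbation gives a collision of nondegenerate points. Take the Taylor polynomials at these points. Nondegeneracy depends only on them. They form $\varepsilon_j$-pairs with $\varepsilon_j\to0$ by Taylor's formula, since the oscillation of the highest derivatives between the two points tends to zero.

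Conversely, given an $\varepsilon$-pair, glue the data as in Whitney's construction [18]:

$$
P'=P+(P^1-\bar P)-\chi\Big(\frac{z-\bar z}{2\varepsilon}\Big)(P-\bar P)+\chi\Big(\frac{4(z-z^2)}{\|z^1-z^2\|}\Big)(P^2-P^1).
$$

For $G$, use the same formula in the variable $x$, without the last term if $x^1=x^2$. Then $P'=P^k$ near $z^k$. Taylor's formula and properties 1 and 3 give $\|P'-P\|_3=O(\varepsilon)$. By Lemma 4.5, both points are local solutions of $P'$ for small $\varepsilon$. This yields a collision.

SSOC and the existence of $\varepsilon$-pairs are expressed by first order formulas over the reals in finitely many variables. The last assertion follows from quantifier elimination [1]. $\square$

Suppose that the lower level gradients $a_i$, $i\in I$, are independent and that the derivatives at $\bar z$ are rational. Then the conditions of Theorem 4.2 can be checked in polynomial time by linear algebra. Without MPEC-LICQ there is no such test, unless $\mathrm P=\mathrm{NP}$.

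**Proposition 5.4.** *For $s\in\{2,3\}$, deciding $C^s$-stability is coNP-hard. This holds even for $n=1$, linear $F$, no upper level constraints, and a strongly convex quadratic lower level over a box.*

*Proof.* Let $w_1,\dots,w_{m-1}$ and $b<\sum_iw_i$ be positive integers. It is NP-complete to decide whether some of the $w_i$ sum to $b$, see [6]. Put $w_m=-1$, and consider

$$
F=\big(\tfrac12-b\big)x+\sum_{i=1}^mw_iy_i,\qquad f=\sum_{i=1}^m(y_i-x)^2,\qquad0\le y_i\le1 .
$$

Let $\sigma(S)=\frac12-b+\sum_{i\in S}w_i$. Since $\sigma(\emptyset)<0<\sigma(\{1,\dots,m\})$, the origin is a local solution.

After a $\|\cdot\|_2$-small perturbation, the lower level solution and its multipliers are continuous selections of finitely many smooth functions of $x$ near $0$. For each lower bound, the slack minus the multiplier is strictly increasing, because its derivative on each piece is close to $1$ or $2$. Hence the set $S(x)$ of inactive lower bounds increases with $x$. Outside finitely many points, the derivative of the leader's objective is close to the half-integer $\sigma(S(x))$.

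For $S\subseteq S'$, the inequalities $\sigma(S)>0>\sigma(S')$ force $m\notin S$ and $\sum_{i\in S}w_i=b$. If no such subset exists, the derivative never changes from positive to negative. Then there is no collision, and the origin is stable.

If such a subset $S$ exists, replace $(y_i-x)^2$ by $(y_i-x+\varepsilon k_i)^2$, where $k_i=1$ for $i\in S$, $k_m=2$, and $k_i=3$ otherwise. The successive slopes are negative, $\frac12$, $-\frac12$ and positive. So $x=\varepsilon$ and $x=3\varepsilon$ both give local solutions, and the origin is not stable. $\square$
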